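\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\usepackage[textwidth=16cm,textheight=21.5cm]{geometry}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\Large\bf Query complexity of orthogonal projections onto subspaces of finite games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
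\end{center}

\vskip \baselineskip

\underline{\bf Abstract.}
Every finite game is the orthogonal sum of a pure potential game, a nonstrategic game and a pure harmonic game. The norms of these components tell how far the game is from being potential or harmonic. The known formulae for them involve the whole payoff table, whose size is exponential in the number $n$ of players. In this paper we determine how many payoffs must be read. We take payoffs in $[-1,1]$ and the conventional inner product, scaled so that the squared norm of a game is its mean squared payoff. For $\ep\le1/300$ and $n\ge\ep^{-4}$, a randomized algorithm needs $\Theta(n^{2/3}/\ep^2)$ payoffs to estimate the three squared norms within $\ep$, in the worst case over the numbers of strategies. So for fixed $\ep$ most players are never asked for a payoff. Two rounds of queries attain this bound, while with one round the complexity is $\Theta(n/\ep^2)$. In the same range, estimating one prescribed payoff of the pure potential component takes $\Theta(n^2/\ep^2)$ payoffs. If a query returns the payoffs of all players at a profile, then $O(\ep^{-2}\log^2(n/\ep))$ queries suffice for the norms.

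\vskip \baselineskip

\section{Introduction}

Potential games go back to Rosenthal \cite{Ros} and to Monderer and Shapley \cite{MS}. In such a game one function records the gain from every unilateral deviation, so a pure Nash equilibrium exists and better responses lead to one. Candogan et al.\ \cite{CMOP} place these games in an orthogonal decomposition of the space of all games with given strategy sets,
\begin{equation}\label{eq:dec}
\Po\oplus\Na\oplus\Ha ,
\end{equation}
into the pure potential, nonstrategic and pure harmonic subspaces. The potential games form $\Po\oplus\Na$ and the harmonic games form $\Na\oplus\Ha$. If $c=c_\Po+c_\Na+c_\Ha$, then $\|c_\Ha\|$ and $\|c_\Po\|$ are the distances from $c$ to these two classes. Bichler et al.\ \cite{BLMOP} call the relative size of the potential component the \emph{potentialness} of a game, and use it to predict whether learning dynamics converge.

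Many authors have asked how to locate a given game in \eqref{eq:dec}. Criteria for being potential are given in \cite{MS,San,Hino,Cheng,HR}. Zhang \cite{Zhang} writes the projections onto all three subspaces as explicit polynomials in averaging operators. These procedures use the entire payoff table, which has $n2^n$ entries already for $n$ players with two strategies each. Babichenko et al.\ \cite{BDN} recognize potential games with little communication, but in their model every player has free access to his or her whole payoff function. With many players, a game is often available only through a simulator that returns payoffs on request \cite{FGGS,GT}. To the best of our knowledge, the number of requests needed to find the sizes of the components has not been determined.

We determine it up to a constant factor. As in \cite{Zhang} we use the conventional inner product, which gives the decomposition of \cite{CMOP} when all players have equally many strategies. Let the payoffs lie in $[-1,1]$, and let $\|c\|^2$ be the mean squared payoff. For additive error $\ep\le1/300$, success probability $2/3$ and $n\ge\ep^{-4}$, the results are as follows. All bounds are worst-case over the numbers of strategies.
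\begin{center}
\begin{tabular}{llll}
\hline
Quantity & Access to the game & Number of queries & Theorems\\
\hline
$\|c_\Po\|^2$ or $\|c_\Ha\|^2$ & single payoffs, two or more rounds & $\Theta(n^{2/3}/\ep^2)$ & \ref{thm:upper}, \ref{thm:lower}\\
$\|c_\Po\|^2$ or $\|c_\Ha\|^2$ & single payoffs, one round & $\Theta(n/\ep^2)$ & \ref{thm:upper}, \ref{thm:lower}\\
$\|c_\Po\|^2$ or $\|c_\Ha\|^2$ & all payoffs at a profile, one round & $O(\ep^{-2}\log^2(n/\ep))$ & \ref{thm:upper}\\
one payoff of $c_\Po$ & single payoffs, any number of rounds & $\Theta(n^2/\ep^2)$ & \ref{thm:entry}\\
\hline
\end{tabular}
\end{center}
Thus, for fixed $\ep$, the distance to the potential games can be measured while consulting a vanishing fraction of the players. The exponent $2/3$ remains optimal for the coarser task of telling an almost pure potential game from an almost pure harmonic one, with two strategies per player (Theorem \ref{thm:gap}).

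The starting point is the polynomial of \cite{Zhang}. Its coefficients are beta integrals. This lets us write the difficult part of $\|c_\Po\|^2$ as an integral, over random two-strategy games, of $\sum_{i,j}B_{ij}B_{ji}$, where $B_{ij}$ is the effect of player $j$ on the incentive of player $i$. The key tool is an estimator of this sum that learns no entry of $B$. One payoff of player $i$ gives a very noisy estimate of the whole $i$-th row of $B$. We collect such rows for a few players, and then ask a player $j$ for a payoff at a profile biased along the $j$-th \emph{column} of the estimates.

Several ingredients are known. We use the orthogonal expansion of functions on a product space \cite{ES,OD}, applied to games in \cite{San}, and random restrictions \cite{OD}. The beta integral is the device behind Owen's formula for the Shapley value \cite{Owen}. Letting a first-stage estimate steer a second stage also speeds up the estimation of quadratic functionals under local privacy \cite{BRS}.

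Section \ref{sec:pre} collects the inequalities that we need. Section \ref{sec:games} recalls the projections and defines the query model. Section \ref{sec:norms} expresses the norms as expectations. Section \ref{sec:main} contains the algorithms, the lower bounds and two examples. Section \ref{sec:con} lists some open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\begin{itemize}
\item $[1,n]$: the set $\{1,\dots,n\}$
\item $|y|$: the Euclidean length of a vector $y$; for a set $T$, $|T|$ is its size
\item $\|B\|_F$: the Frobenius norm of a matrix $B$
\item $B_{\cdot j}$: the $j$-th column of $B$
\item $N(\mu,v)$: the normal distribution with mean $\mu$ and variance $v$
\item $\KL(P\|Q)$: the Kullback--Leibler divergence, with natural logarithms
\item $O,\Omega,\Theta$: bounds with absolute constants, unless a parameter is said to be fixed
\end{itemize}

\subsection{Variances and divergences}

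The following two propositions are standard.

\begin{proposition}[Efron--Stein inequality \cite{ES,BLM}]\label{prop:ES}
Let $F$ be a bounded function of independent random elements $X_1,\dots,X_m$. Let $\Var_i$ be the variance over $X_i$ with the other arguments fixed, and let $F_i$ be $F$ with $X_i$ replaced by an independent copy. Then
$\Var F\le\sum_i\E\Var_iF=\frac12\sum_i\E(F-F_i)^2$.
\end{proposition}

\begin{proposition}[\cite{Tsy}]\label{prop:KL}
Let $P,Q$ be probability measures with densities $p,q$. Then $\int(\sqrt p-\sqrt q)^2\le\KL(P\|Q)$. If the probabilities of some event under $P$ and $Q$ differ by at least $\delta$, then $\KL(P\|Q)\ge2\delta^2$.
\end{proposition}

\subsection{Multilinear functions}

A function $g$ on $\{\pm1\}^m$ is identified with its multilinear extension $g(y)=\sum_T\hat g(T)\prod_{i\in T}y_i$. If $t$ is a random vector with independent coordinates, then $\E g(t)=g(\E t)$.

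\begin{proposition}\label{prop:multi}
Let $h:\{\pm1\}^m\to[-1,1]$ and $y\in[-1,1]^m$. Then
\begin{equation}\label{eq:grad}
\sum_i(1-y_i^2)\,\partial_ih(y)^2\le1 .
\end{equation}
If $h$ is odd, then also
\begin{equation}\label{eq:taylor}
|h(y)-\nabla h(0)\cdot y|\le2|y|^2 .
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:grad} we may assume that all $|y_i|<1$. Let $t$ have independent $\pm1$ coordinates with mean $y$. The variables $(t_i-y_i)/\sqrt{1-y_i^2}$ are orthonormal, and their inner products with $h(t)$ are $\sqrt{1-y_i^2}\,\partial_ih(y)$. Bessel's inequality gives \eqref{eq:grad}.

If $|y|\ge1$, the left side of \eqref{eq:taylor} is at most $1+|y|\le2|y|^2$, by \eqref{eq:grad} at $0$. If $|y|<1$, then by $\sum_T\hat h(T)^2\le1$ and the Cauchy--Schwarz inequality it is at most
\[
\Big(\sum_{|T|\ge3}\prod_{i\in T}y_i^2\Big)^{1/2}\le\Big(\sum_{d\ge3}\frac{|y|^{2d}}{d!}\Big)^{1/2}\le|y|^3 .\qedhere
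\]
\end{proof}

\section{Finite games and payoff queries}\label{sec:games}

There are $n\ge2$ players. Player $i$ has a set $S^i$ of $k_i$ strategies, and $S=\prod_iS^i$ has $k=\prod_ik_i$ elements. A game is a tuple $c=(c_1,\dots,c_n)$ of payoff functions $c_i:S\to\R$. The profile obtained from $x$ when player $i$ switches to $\alpha$ is $(\alpha,x^{-i})$. For functions on $S$ and for games, put
\[
\langle f,g\rangle=\frac1k\sum_{x\in S}f(x)g(x),\qquad
\langle c,c'\rangle=\frac1n\sum_{i=1}^n\langle c_i,c'_i\rangle ,
\]
with corresponding norms $\|\cdot\|$. The second is the conventional inner product of $\R^{nk}$ divided by $nk$.

Let $M_i$ be the operator that averages a function over the strategy of player $i$; it is ${\bf e}_i/k_i$ in \cite{Zhang}. Let $D_i=I-M_i$. These operators are commuting orthogonal projections. The subspaces in \eqref{eq:dec} are
\begin{gather*}
\Po=\{(D_1\phi,\dots,D_n\phi):\phi\in\R^S\},\qquad
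\Na=\{c:D_ic_i=0\text{ for all }i\},\\
\Ha=\Big\{c:M_ic_i=0\text{ for all }i,\ \sum_ic_i=0\Big\}.
\end{gather*}

\begin{proposition}[\cite{Zhang}]\label{prop:zhang}
The orthogonal projections of a game $c$ are given by $(c_\Na)_i=M_ic_i$, $(c_\Po)_i=D_i\phi$ and $c_\Ha=c-c_\Po-c_\Na$. Here $\phi=X\sum_jD_jc_j$, and
\begin{equation}\label{eq:X}
X=\sum_{J\subsetneq[1,n]}\frac1{(n-|J|)\binom n{|J|}}\prod_{l\in J}M_l-\Big(\sum_{i=1}^n\frac1i\Big)\prod_{l=1}^nM_l
\end{equation}
is the group inverse of $\sum_iD_i$.
\end{proposition}

For $T\subset[1,n]$ let $f^T=\prod_{l\in T}D_l\prod_{l\notin T}M_l\,f$. Then $f=\sum_Tf^T$, and components with different indices $T$ are orthogonal. The operator $\sum_iD_i$ multiplies $f^T$ by $|T|$. Hence $X$ divides $f^T$ by $|T|$ when $T\ne\emptyset$, and
\begin{equation}\label{eq:phi}
\phi=\sum_{j=1}^n\sum_{T\ni j}\frac{c_j^T}{|T|}
=\sum_{j=1}^n\int_0^1D_j\prod_{l\ne j}(M_l+rD_l)\,c_j\,dr .
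\end{equation}
This integral form reflects the fact that the coefficient of a proper subset $J$ in \eqref{eq:X} is $\int_0^1r^{n-|J|-1}(1-r)^{|J|}dr$. Note that $M_l+rD_l=rI+(1-r)M_l$. Accordingly, an \emph{$r$-copy} of a profile $x$ is a random profile in which each player independently keeps his or her strategy with probability $r$, and otherwise draws a uniform one.

\begin{definition}
A \emph{payoff query} $(i,x)$ returns $c_i(x)$. A \emph{profile query} $x$ returns $(c_1(x),\dots,c_n(x))$. A randomized algorithm, which knows $n,k_1,\dots,k_n$, \emph{$\ep$-estimates} a quantity if for every game with payoffs in $[-1,1]$ its output is within $\ep$ of that quantity with probability at least $2/3$. Its cost is the largest number of queries that it can make. The queries are grouped in \emph{rounds}, and those of a round may depend only on the coins and on the answers of earlier rounds.
\end{definition}

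\begin{remark}
The inner product of \cite{CMOP} gives player $i$ the weight $k_i$. It is proportional to ours when $k_1=\dots=k_n$. Some bound on the payoffs is unavoidable, since one unread payoff could otherwise dominate the norms.
\end{remark}

\section{Norms of the orthogonal projections}\label{sec:norms}

From now on the payoffs of $c$ lie in $[-1,1]$. By \eqref{eq:phi}, $\|c_\Po\|^2=\langle c,c_\Po\rangle=a(c)+b(c)$, where
\begin{equation}\label{eq:ab}
a(c)=\frac1n\sum_i\sum_{T\ni i}\frac{\|c_i^T\|^2}{|T|},\qquad
b(c)=\frac1n\sum_{i\ne j}\sum_{T\ni i,j}\frac{\langle c_i^T,c_j^T\rangle}{|T|}.
\end{equation}
Sums over $i\ne j$ run over ordered pairs. Also $\|c_\Ha\|^2=\|c-c_\Na\|^2-a(c)-b(c)$.

\subsection{Terms involving one player}

\begin{proposition}\label{prop:easy}
Each of $\|c_\Na\|^2$, $\|c-c_\Na\|^2$ and $a(c)$ is the mean of a random variable in $[-2,2]$ that can be sampled with at most four payoff queries in one round.
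\end{proposition}

\begin{proof}
Draw a player $i$, a profile $x$ and strategies $\alpha,\alpha'\in S^i$ uniformly and independently. The mean of $c_i(\alpha,x^{-i})c_i(\alpha',x^{-i})$ is $\|c_\Na\|^2$. Let $y$ be an $r$-copy of $x$. Given $i$ and $r$, the mean of
\[
\tfrac12\big(c_i(\alpha,x^{-i})-c_i(\alpha',x^{-i})\big)\big(c_i(\alpha,y^{-i})-c_i(\alpha',y^{-i})\big)
\]
is $\langle c_i,D_i\prod_{l\ne i}(M_l+rD_l)c_i\rangle=\sum_{T\ni i}r^{|T|-1}\|c_i^T\|^2$. Taking $r=1$ gives $\|c-c_\Na\|^2$, and taking $r$ uniform between $0$ and $1$ gives $a(c)$.
\end{proof}

\subsection{Terms involving two players}

The remaining term $b(c)$ compares the payoffs of different players. We reduce it to games with two strategies per player.

\begin{definition}
Let $0<r<1$. A \emph{reduced game at level $r$} is drawn as follows. Independently for each player $l$, draw two independent uniform strategies $\alpha_l^{+1},\alpha_l^{-1}$, and declare $l$ \emph{fixed}, \emph{active} or \emph{mixed} with probabilities $r^2$, $2r(1-r)$ and $(1-r)^2$. Let $U$ be the set of active players and $m=|U|$.

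A \emph{play at $s\in\{\pm1\}^U$} is a random profile in which an active player $l$ uses $\alpha_l^{s_l}$, a fixed player $l$ uses $\alpha_l^{+1}$, and a mixed player draws a uniform strategy afresh for this play. The expected payoff of $i\in U$ in a play at $s$ is denoted by $u_i(s)$.
\end{definition}

For $j\in U$ write $u_j(s)=s_jg_j(s)+g'_j(s)$, where $g_j$ and $g_j'$ do not depend on $s_j$. Then $|g_j|\le1$. Let $h_j(y)=\frac12(g_j(y)-g_j(-y))$, and define a $U\times U$ matrix $B$ and a number $\Lambda$ by
\[
B_{ji}=\partial_ih_j(0),\qquad \Lambda=\sum_{i,j\in U}B_{ij}B_{ji}.
\]
Thus $B_{jj}=0$, and for $i\ne j$ the entry $B_{ji}$ is the mean of $s_is_ju_j(s)$ over uniform $s$. By \eqref{eq:grad} every row of $B$ has length at most $1$, so
\begin{equation}\label{eq:Bbound}
|\Lambda|\le\|B\|_F^2\le m .
\end{equation}
We write $\E_r$ for expectation over the reduced game at level $r$.

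\begin{theorem}\label{thm:integral}
Let $w(r)=1/(nr(1-r)^2)$. Then
\begin{equation}\label{eq:integral}
b(c)=\int_0^1w(r)\,\E_r\Lambda\,dr,\qquad
\int_0^1w(r)\,\E_r\|B\|_F^2\,dr\le1,\qquad
w(r)\,\E_r\|B\|_F^2\le n .
\end{equation}
\end{theorem}

\begin{proof}
Fix $i\ne j$ and condition on both being active, which has probability $4r^2(1-r)^2$. Then $B_{ij}$ and $B_{ji}$ are the values at $c_i$ and $c_j$ of one tensor product $\bigotimes_l\varphi_l$ of independent random linear functionals $\varphi_l$ on $\R^{S^l}$. We compute their second moments, using the uniform distribution on $S^l$.

For $l\in\{i,j\}$ we have $\varphi_l(f)=\frac12(f(\alpha_l^{+1})-f(\alpha_l^{-1}))$, so $\E\varphi_l(f)\varphi_l(g)=\frac12\langle f,D_lg\rangle$. For any other $l$, the value $\varphi_l(f)$ is $f(\alpha_l^{+1})$, or $\frac12(f(\alpha_l^{+1})+f(\alpha_l^{-1}))$, or the mean of $f$, according as $l$ is fixed, active or mixed. In these three cases $\E\varphi_l(f)\varphi_l(g)=\langle f,(M_l+tD_l)g\rangle$ with $t=1,\frac12,0$. The mean of $t$ is $r^2+r(1-r)=r$.

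Multiplying over $l$ and summing over $i\ne j$ gives
\begin{align*}
w(r)\,\E_r\Lambda&=\frac1n\sum_{i\ne j}\sum_{T\ni i,j}r^{|T|-1}\langle c_i^T,c_j^T\rangle,\\
w(r)\,\E_r\|B\|_F^2&=\frac1n\sum_i\sum_{T\ni i}(|T|-1)\,r^{|T|-1}\|c_i^T\|^2 .
\end{align*}
The three claims follow from $\int_0^1r^{|T|-1}dr=1/|T|$ and $\sum_T\|c_i^T\|^2\le1$.
\end{proof}

\section{Query complexity of the orthogonal projections}\label{sec:main}

\subsection{Algorithms for reduced games}

In this subsection a reduced game with $m\ge2$ is fixed. We want a nearly unbiased estimate of $\Lambda$ with second moment $O(m^2)$.

\begin{algo}\label{algo:two}
The parameter $\eta$ satisfies $m^{-1/2}\le\eta\le1$. Put $\kappa=1/(\eta^2m)\le1$.
\begin{enumerate}
\item Select each $i\in U$ independently with probability $\eta$. For a selected $i$, draw a fresh uniform $s\in\{\pm1\}^U$, query the payoff $v$ of $i$ in a play at $s$, and put $W_{ij}=s_is_jv$ for all $j\ne i$. All other entries of the $U\times U$ matrix $W$ are $0$.
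\item Select each $j\in U$ independently with probability $\kappa$. For a selected $j$, draw a fresh uniform sign $\omega$, and then $t\in\{\pm1\}^U$ with independent coordinates of means $\omega W_{ij}/2$, $i\in U$. Query the payoff $v$ of $j$ in a play at $t$, and put $Z_j=\omega t_jv$. For the other $j$ put $Z_j=0$.
\item Output $Y=\frac2{\eta\kappa}\sum_jZ_j$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:core}
Algorithm \ref{algo:two} uses two rounds and makes $\eta m+\eta^{-2}$ payoff queries on average. Its output satisfies
\[
|\E Y-\Lambda|\le\eta\|B\|_F^2,\qquad \E Y^2\le10m^2 .
\]
\end{theorem}

\begin{proof}
The two rounds make $\eta m$ and $\kappa m=\eta^{-2}$ queries on average. The rows of $W$ are independent and $\E W=\eta B$. Since $|s_iv|\le1$ and $s$ is uniform, for all $i$ and all real numbers $\lambda_j$,
\begin{equation}\label{eq:row}
\E\Big(\sum_j\lambda_jW_{ij}\Big)^2\le\eta\sum_j\lambda_j^2 .
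\end{equation}

First we compute the mean. In Step 2 the coordinate $t_j$ has mean $0$, because $W_{jj}=0$. So for a selected $j$, given $W$ and $\omega$, the mean of $t_jv$ is $g_j(\omega W_{\cdot j}/2)$. Hence
\[
\E[Z_j\mid W]=\kappa\,h_j(W_{\cdot j}/2).
\]
The entries of the column $W_{\cdot j}$ lie in different rows, so they are independent. By multilinearity, $\E Z_j=\kappa\,h_j(\eta B_{\cdot j}/2)$. Since $\sum_j\nabla h_j(0)\cdot B_{\cdot j}=\Lambda$, inequality \eqref{eq:taylor} gives
\[
|\E Y-\Lambda|\le\frac2\eta\sum_j2\,|\eta B_{\cdot j}/2|^2=\eta\|B\|_F^2 .
\]

Second we bound the variance. Given $W$, the $Z_j$ are independent and have second moments at most $\kappa$. So $\Var(\sum_jZ_j\mid W)\le\kappa m$. The function $F(W)=\sum_jh_j(W_{\cdot j}/2)$ is affine in row $i$ of $W$. Its coefficients $\lambda_{ij}=\frac12\partial_ih_j(W_{\cdot j}/2)$ do not depend on that row. By \eqref{eq:grad}, $\sum_i\lambda_{ij}^2\le\frac14\cdot\frac43=\frac13$ for every $j$. Proposition \ref{prop:ES}, applied to the rows, and \eqref{eq:row} now give
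\[
\Var F(W)\le\eta\,\E\sum_{i,j}\lambda_{ij}^2\le\frac m3 .
\]
Therefore $\Var\sum_jZ_j\le\kappa m+\kappa^2m/3\le\frac43\kappa m$, and $\Var Y\le\frac{16m}{3\eta^2\kappa}=\frac{16}3m^2$. By \eqref{eq:Bbound}, $|\E Y|\le2m$. So $\E Y^2\le10m^2$.
\end{proof}

For $\eta=m^{-1/3}$ each round costs $m^{2/3}$ queries. We also need two unbiased estimators.

\begin{proposition}\label{prop:one}
A random variable $Y$ with $\E Y=\Lambda$ and $\E Y^2\le10m^2$ can be sampled in one round {\rm(i)} with $2m$ payoff queries, and {\rm(ii)} with two profile queries.
\end{proposition}

\begin{proof}
(i) Run Step 1 of Algorithm \ref{algo:two} twice with $\eta=1$, obtaining independent matrices $W,W'$. The variable $Y=\sum_{i,j}W_{ij}W'_{ji}$ has mean $\Lambda$. By \eqref{eq:row} and the independence of the rows, $\Var(Y\mid W')\le\|W'\|_F^2\le m^2$ and $\Var\E[Y\mid W']\le\|B\|_F^2\le m$. So $\E Y^2\le3m^2$.

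(ii) Let $v,v'$ be the payoff vectors in independent plays at independent uniform $s,t\in\{\pm1\}^U$. Put
\[
Y=\sum_{i\ne j}(s_is_jv_i)(t_it_jv'_j)=\Big(\sum_is_it_iv_i\Big)\Big(\sum_js_jt_jv'_j\Big)-\sum_iv_iv'_i ,
\]
with indices in $U$. Then $\E Y=\Lambda$. Given $(s,v)$, the first factor on the right is a sum of $m$ independent uniform signs with coefficients in $[-1,1]$, so its fourth moment is at most $3m^2$. The same holds for the second factor. By the Cauchy--Schwarz inequality, $(\E Y^2)^{1/2}\le(\sqrt3+1)m$.
\end{proof}

\subsection{Upper bounds for the norms}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $0<\ep\le1$. For all $k_1,\dots,k_n$, the numbers $\|c_\Po\|^2$, $\|c_\Na\|^2$ and $\|c_\Ha\|^2$ of a game with payoffs in $[-1,1]$ can be simultaneously $\ep$-estimated with
\begin{enumerate}
\item[\rm(i)] $O(n^{2/3}\ep^{-2}+n^{1/3}\ep^{-10/3})$ payoff queries in two rounds, which is $O(n^{2/3}\ep^{-2})$ if $n\ge\ep^{-4}$;
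\item[\rm(ii)] $O(n\ep^{-2})$ payoff queries in one round;
\item[\rm(iii)] $O(\ep^{-2}\log^2(n/\ep))$ profile queries in one round.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=\ep/100$ and $r_0=1-\gamma/n$. For a reduced game we define $Y$ as follows. If $m\le1$, then $B=0$ and we put $Y=0$. Otherwise, in cases (ii) and (iii) we use Proposition \ref{prop:one}(i) and (ii), respectively. In case (i) we use Proposition \ref{prop:one}(i) if $m\le\gamma^{-2}$. If $m>\gamma^{-2}$ we use Algorithm \ref{algo:two} with $\eta=\min\{m^{-1/3},\gamma\}\ge m^{-1/2}$.

Given the reduced game, $Y$ always has bias at most $\gamma\|B\|_F^2$ and second moment at most $20m(m-1)$. Since $m$ is binomial, the second moment of $Y$ at level $r$ is at most $80n^2r^2(1-r)^2$.

Let $p$ be a positive probability density on $(0,r_0)$, to be chosen, and put
\[
V=\int_0^{r_0}\frac{dr}{(1-r)^2p(r)},\qquad R=\lceil V/\gamma^2\rceil .
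\]
In one trial we draw $r$ from $p$, draw a reduced game at level $r$, and record $w(r)Y/p(r)$. Let $\hat b$ be the average of $R$ independent trials, run in parallel. By \eqref{eq:Bbound} and \eqref{eq:integral},
\[
|\E\hat b-b(c)|\le\gamma\int_0^{r_0}w(r)\,\E_r\|B\|_F^2\,dr+\int_{r_0}^1w(r)\,\E_r\|B\|_F^2\,dr\le2\gamma .
\]
One trial has second moment at most $80V$. Hence $\E(\hat b-b(c))^2\le84\gamma^2$.

Each quantity in Proposition \ref{prop:easy} is estimated by averaging $\lceil\gamma^{-2}\rceil$ samples, with mean squared error at most $4\gamma^2$. The resulting estimates of the three squared norms have root mean squared error at most $(\sqrt{84}+4)\gamma<14\gamma$. By Markov's inequality all three are within $\ep$, except with probability at most $0.06$. We stop the algorithm if it would exceed ten times its expected number of queries, which does not depend on $c$. This adds at most $0.1$ to the failure probability. It remains to choose $p$ and to bound the expected number of queries.

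In cases (i) and (ii) take $p(r)=(1-r)^{-4/3}/C$, where $C=3((n/\gamma)^{1/3}-1)\ge1$. Then $V\le3C$, so $Rp(r)\le4\gamma^{-2}(1-r)^{-4/3}$. In case (i), a trial with $m$ active players costs on average at most $2m^{2/3}+2\min\{m,\gamma^{-2}\}$ queries. This bound is concave and increasing in $m$, and $\E_rm\le2nz$ for $z=1-r$. So the trials cost on average at most
\[
\frac8{\gamma^2}\int_0^1z^{-4/3}\Big((2nz)^{2/3}+\min\{2nz,\gamma^{-2}\}\Big)dz
\le\frac8{\gamma^2}\Big(3(2n)^{2/3}+\frac92(2n)^{1/3}\gamma^{-4/3}\Big).
\]
In case (ii) they cost on average at most $4\gamma^{-2}\int_0^1z^{-4/3}\,4nz\,dz=24n\gamma^{-2}$.

In case (iii) take $p(r)=1/((1-r)\log(n/\gamma))$. Then $V=\log^2(n/\gamma)$, and a trial costs at most two queries.
\end{proof}

\subsection{Lower bounds for the norms}

The hard games come from a Gaussian family. Let $d\ge2$, $0<\sigma\le1$ and $\theta\in\{-1,0,1\}$. Let $A$ be a Gaussian $d\times d$ matrix with zero diagonal whose other entries have law $N(0,\frac1{d-1})$. The pairs $(A_{ij},A_{ji})$, $i<j$, are independent, and each has correlation $\theta$. For $i\in[1,d]$ and $x\in\{\pm1\}^d$ put
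\begin{equation}\label{eq:G}
\ell_i(x)=x_i\sum_jA_{ij}x_j,\qquad G_i(x)=\ell_i(x)+\sigma\zeta_i(x),
\end{equation}
where the $\zeta_i(x)$ are independent $N(0,1)$ variables, independent of $A$. Every $G_i(x)$ has variance $1+\sigma^2$. The joint law of the values of one player does not depend on $\theta$, and
\begin{equation}\label{eq:cov}
\E\,G_i(x)G_j(y)=\frac{\theta\,x_ix_jy_iy_j}{d-1}\qquad(i\ne j).
\end{equation}
For an algorithm that queries values of $G$, let $P_\theta$ be the joint law of its coins and the answers. The next proposition is the source of the exponent $2/3$.

\begin{proposition}\label{prop:gauss}
Suppose that the number $\tau$ of queries is always at most $q$, and that $\rho:=q/(\sigma^2(d-1))\le\frac12$. Then $\KL(P_0\|P_\theta)\le4\rho^2\,\E_{P_0}\tau$. If the algorithm has one round, then $\KL(P_0\|P_\theta)\le4\rho^2$.
\end{proposition}

\begin{proof}
It suffices to treat fixed coins, and we may assume that no query is repeated. The first $t$ queries are determined by the first $t-1$ answers. So the conditional law of the $t$-th answer is the same as if these $t$ queries had been fixed in advance.

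For fixed queries the covariance matrix of the answers is $K_t+\theta C_t$, where $K_t-\sigma^2I$ is positive semidefinite. By \eqref{eq:cov}, $\|C_t\|_F\le q/(d-1)$. Let $K_t=L_tL_t^{\top}$ be the Cholesky factorization and $F_t=\theta L_t^{-1}C_tL_t^{-\top}$. Then $\|F_t\|_F\le\rho$, so the eigenvalues of $I+F_t$ lie between $\frac12$ and $\frac32$.

Since $L_t$ is lower triangular with leading block $L_{t-1}$, the leading block of $F_t$ is $F_{t-1}$. Write the last column of $F_t$ as $(f_t,e_t)$, with $f_t\in\R^{t-1}$ and $e_t\in\R$. On every run,
\begin{equation}\label{eq:budget}
\sum_{t\le\tau}\big(2|f_t|^2+e_t^2\big)=\|F_\tau\|_F^2\le\rho^2 .
\end{equation}
Let $(\xi_1,\dots,\xi_t)$ be $L_t^{-1}$ times the vector of the first $t$ answers. This is consistent for different $t$, again by triangularity. Given the past, $\xi_t$ has law $N(0,1)$ under $P_0$. Under $P_\theta$ it has law $N(\mu_t,v_t)$, where
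\[
\mu_t=f_t^{\top}(I+F_{t-1})^{-1}(\xi_1,\dots,\xi_{t-1})^{\top},\qquad
v_t=1+e_t-f_t^{\top}(I+F_{t-1})^{-1}f_t .
\]
As a Schur complement of $I+F_t$, the number $v_t$ is at least $\frac12$. Using $\log v_t\le v_t-1$, we get
\[
\KL\big(N(0,1)\|N(\mu_t,v_t)\big)=\frac12\Big(\frac{1+\mu_t^2}{v_t}-1+\log v_t\Big)\le\mu_t^2+(v_t-1)^2 .
\]
By the chain rule, $\KL(P_0\|P_\theta)\le\E_{P_0}\sum_{t\le\tau}(\mu_t^2+(v_t-1)^2)$.

Now $|v_t-1|\le|e_t|+2|f_t|^2\le|e_t|+|f_t|$ and $\mu_t^2\le4|f_t|^2\sum_{s\le\tau}\xi_s^2$. So \eqref{eq:budget} gives
\[
\sum_{t\le\tau}(v_t-1)^2\le2\rho^2\min\{1,\tau\},\qquad
\sum_{t\le\tau}\mu_t^2\le2\rho^2\sum_{s\le\tau}\xi_s^2 .
\]
The event $\tau\ge s$ is determined before $\xi_s$ is seen, so $\E_{P_0}\sum_{s\le\tau}\xi_s^2=\E_{P_0}\tau$. This proves the first bound. With one round the matrices $F_t$ are deterministic. Then $\E_{P_0}\mu_t^2\le4|f_t|^2$, and \eqref{eq:budget} gives the second bound.
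\end{proof}

\begin{theorem}\label{thm:gap}
Fix $0<\delta\le\frac12$. Consider games with $n\ge30$ players, two strategies each, payoffs in $[-1,1]$ and $\|c\|\ge\delta/160$. To distinguish with probability $2/3$ between
\[
\|c-c_\Po\|\le\delta\|c\|\qquad\text{and}\qquad\|c-c_\Ha\|\le\delta\|c\|
\]
takes $\Omega(n^{2/3})$ payoff queries, and $\Omega(n)$ payoff queries in one round.
\end{theorem}

\begin{proof}
Take $d=n$, $\sigma=\delta/40$ and $\theta=\pm1$ in \eqref{eq:G}. Let $c$ be $\sigma G$ truncated to $[-1,1]$. If $\theta=1$, then $\ell_i=D_i\sum_{j<l}A_{jl}x_jx_l$, so $\ell\in\Po$. If $\theta=-1$, then $M_i\ell_i=0$ and $\sum_i\ell_i=0$, so $\ell\in\Ha$.

Entrywise, $|c/\sigma-\ell|\le\sigma|\zeta|+\max\{0,|G|-1/\sigma\}\le\sigma|\zeta|+\sigma G^2/4$. Since $\E G^4\le12$, we get $\E\|c/\sigma-\ell\|^2\le4\sigma^2$. So $\|c/\sigma-\ell\|\le10\sigma=\delta/4$ with probability at least $0.96$. The number $\|\ell\|^2$ is an average of $\binom n2$ independent squares of $N(0,1)$ variables. By Chebyshev's inequality, $\|\ell\|\ge\frac12$ with probability at least $0.99$.

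When both events occur, $\|c\|\ge\sigma/4=\delta/160$ and $\|c-\sigma\ell\|\le\delta\|c\|$. Then $c$ is of the first kind for $\theta=1$ and of the second kind for $\theta=-1$. So a distinguishing algorithm finds $\theta$ with probability at least $0.95\cdot\frac23>\frac58$ in each case. It can be run with queries to $G$. Hence some event has probabilities under $P_1$ and $P_{-1}$ that differ by at least $\frac14$. One of them differs by at least $\frac18$ from its probability under $P_0$, so $\KL(P_0\|P_\theta)\ge\frac1{32}$ for some $\theta$.

If the cost is $q$, Proposition \ref{prop:gauss} gives $\rho>\frac12$ or $4\rho^2q\ge\frac1{32}$. Either way $q=\Omega(n^{2/3})$. With one round it gives $\rho>\frac12$ or $4\rho^2\ge\frac1{32}$, so $q=\Omega(n)$.
\end{proof}

To obtain the factor $\ep^{-2}$ we put many independent copies of \eqref{eq:G} into one game.

\begin{theorem}\label{thm:lower}
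Let $n\ge10$, $0<\ep\le1/300$, $k_1=\dots=k_{n-1}=2$ and $k_n\ge640/\ep^2$. To $\ep$-estimate $\|c_\Po\|^2$ for games with payoffs in $[-1,1]$ takes $\Omega(n^{2/3}/\ep^2)$ payoff queries, and $\Omega(n/\ep^2)$ payoff queries in one round. The same holds for $\|c_\Ha\|^2$.
\end{theorem}

\begin{proof}
Let $d=n-1$, $\sigma=1$ and $0<p<1$. Independently for each $z\in S^n$, let $\theta_z$ be $1$ with probability $p$ and $0$ otherwise, and draw a copy $G^z$ of \eqref{eq:G} with parameter $\theta_z$. Put $c_n=0$ and
\[
c_i(x,z)=\sgn G^z_i(x),\qquad i\in[1,d],\ x\in\{\pm1\}^d .
\]

First we compute the means of the squared norms. Payoffs with different $z$ are independent and have mean $0$. The law of each single function $c_i$ does not depend on $p$, so neither do $\E a(c)$ and $\E\|c-c_\Na\|^2$. For centered jointly normal variables with correlation $t$, the product of the signs has mean $\frac2\pi\arcsin t$. So for distinct $i,j\le d$, \eqref{eq:cov} gives
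\[
\E\,c_i(x,z)c_j(y,z)=p\lambda\,x_ix_jy_iy_j,\qquad
\lambda=\frac2\pi\arcsin\frac1{2(d-1)}\ge\frac1{\pi(d-1)} .
\]
Let $\chi_z(x,z')$ be $x_ix_j$ if $z'=z$ and $0$ otherwise. By bilinearity, $\E\langle c_i^T,c_j^T\rangle=p\lambda\sum_z\|\chi_z^T\|^2$. Here $\sum_z\|\chi_z\|^2=1$, and $\chi_z^T=0$ unless $T$ is $\{i,j\}$ or $\{i,j,n\}$. By \eqref{eq:ab}, $\E b(c)=\beta p$, where $\beta$ does not depend on $p$ and
\[
\beta\ge\frac{d(d-1)\lambda}{3n}\ge\frac1{15}.
\]
Put $\gamma=75\ep\le\frac14$. When $p$ changes from $\frac12$ to $\frac12+\gamma$, each of $\E\|c_\Po\|^2$ and $\E\|c_\Ha\|^2$ changes by at least $5\ep$.

Second we show that the squared norms are concentrated. Let $\Pi$ be either projection. Resampling $(\theta_z,G^z)$ adds to $c$ a game $c'$ supported on the profiles with last coordinate $z$, and $\|c'\|^2\le4/k_n$. Let $\nu_z$ be the norm of the part of $\Pi c$ on these profiles, so that $\sum_z\nu_z^2\le1$. The change of $\|\Pi c\|^2$ is $2\langle\Pi c,c'\rangle+\|\Pi c'\|^2$, and its square is at most $32\nu_z^2/k_n+32/k_n^2$. By Proposition \ref{prop:ES}, $\Var\|\Pi c\|^2\le32/k_n\le\ep^2/20$. So $\|\Pi c\|^2$ is within $\ep$ of its mean with probability at least $0.95$.

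Consequently an $\ep$-estimator of cost $q$ tells $p=\frac12$ from $p=\frac12+\gamma$ with probability more than $\frac58$. We let it query the values $G_i^z(x)$ themselves, without repetition. Let $Q_p$ be the joint law of its coins and answers. By Proposition \ref{prop:KL},
\begin{equation}\label{eq:need}
\KL(Q_{1/2}\|Q_{1/2+\gamma})\ge\tfrac18 .
\end{equation}

Third we bound this divergence from above. The copies are independent, so the density of the answers is a product over $z$. The factor for $z$ is the mixture, with weights $1-p$ and $p$, of two Gaussian densities of the values queried in copy $z$. Hence the divergence is a sum $\sum_z\Delta_z$, where $\Delta_z$ is the $Q_{1/2}$-mean of the logarithm of the ratio of the two factors for $z$.

Fix $z$, and regard all other copies, drawn with $p=\frac12$, as additional coins. This gives an algorithm that queries one copy of \eqref{eq:G}. Let $\tau_z$ be its number of queries, and let $P_0,P_1$ be its laws for $\theta=0,1$. Put $\bar P=\frac12(P_0+P_1)$, and let $\psi$ be the density of $P_1-P_0$ with respect to $\bar P$. Then $|\psi|\le2$ and $\E_{\bar P}\psi=0$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$,
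\[
\Delta_z=-\E_{\bar P}\log(1+\gamma\psi)\le\gamma^2\,\E_{\bar P}\psi^2 .
\]
If $p_0,p_1$ are densities of $P_0,P_1$, then by Proposition \ref{prop:KL},
\begin{equation}\label{eq:psi}
\E_{\bar P}\psi^2=\int\frac{2(p_1-p_0)^2}{p_0+p_1}\le4\int(\sqrt{p_1}-\sqrt{p_0})^2\le4\KL(P_0\|P_1).
\end{equation}

Let $q_0=(d-1)^{2/3}\le\frac12(d-1)$. On the event $\tau_z\le q_0$, the function $\psi$ agrees with the corresponding function for the algorithm stopped after $\lfloor q_0\rfloor$ queries. We apply \eqref{eq:psi} and Proposition \ref{prop:gauss} to the stopped algorithm, for which $\rho^2\le1/q_0$. On the complementary event we use $\psi^2\le4$ and Markov's inequality. Since $P_0\le2\bar P$, this gives
\[
\E_{\bar P}\psi^2\le\frac{16\,\E_{P_0}\tau_z}{q_0}+\frac{4\,\E_{\bar P}\tau_z}{q_0}\le\frac{36\,\E_{\bar P}\tau_z}{q_0}.
\]
Here $\E_{\bar P}\tau_z$ is the expected number of queries to copy $z$ under $Q_{1/2}$, and these numbers sum to at most $q$. By \eqref{eq:need}, $\frac18\le36\gamma^2q/q_0$. Thus $q=\Omega(n^{2/3}/\ep^2)$.

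Finally suppose that there is one round, and condition on the coins of the estimator. Then every $\tau_z$ is a constant. If $\tau_z\le\frac12(d-1)$, then \eqref{eq:psi} and Proposition \ref{prop:gauss} give $\E_{\bar P}\psi^2\le16\tau_z^2/(d-1)^2\le8\tau_z/(d-1)$. For larger $\tau_z$ the last bound follows from $\psi^2\le4$. Summing over $z$ and averaging over the coins, we get $\frac18\le8\gamma^2q/(d-1)$. Thus $q=\Omega(n/\ep^2)$.
\end{proof}

When $k_1=\dots=k_n$, the potentialness of \cite{BLMOP} is $\|c_\Po\|/(\|c_\Po\|+\|c_\Ha\|)$.

\begin{corollary}
Fix $0<\ep\le\frac15$ and $0<a_0\le\frac1{800}$. Consider games with $k_1=\dots=k_n$, payoffs in $[-1,1]$ and $\|c-c_\Na\|\ge a_0$. In the worst case over $k_1$, estimating their potentialness within $\ep$ with probability $2/3$ takes $\Theta(n^{2/3})$ payoff queries.
\end{corollary}

\begin{proof}
On these games the potentialness is a uniformly continuous function of $(\|c_\Po\|^2,\|c_\Ha\|^2)$, so Theorem \ref{thm:upper}(i) gives the upper bound. The two kinds of games in Theorem \ref{thm:gap} with $\delta=\frac14$ satisfy $\|c-c_\Na\|\ge\frac1{800}$. Their potentialness is at least $\frac34$ and at most $\frac14$, respectively.
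\end{proof}

\subsection{Potential functions and single payoffs of the projection}

The algorithms above never evaluate $c_\Po$. We now show that doing so at one prescribed entry costs much more than finding its norm.

\begin{theorem}\label{thm:entry}
Let $0<\ep\le1$ and let the payoffs lie in $[-1,1]$. Given $i$ and $x$, the payoff $(c_\Po)_i(x)$ can be $\ep$-estimated with $O(n^2/\ep^2)$ payoff queries in one round. If $n\ge20/\ep^2$, then $\Omega(n^2/\ep^2)$ payoff queries are necessary for any number of rounds, already when $k_1=\dots=k_n=2$.
\end{theorem}

\begin{proof}
Draw a player $j$, a strategy $\alpha\in S^j$ and $r\in(0,1)$ uniformly, and let $y$ be an $r$-copy of $x$. By \eqref{eq:phi},
\begin{equation}\label{eq:meaning}
\phi(x)=n\,\E\big[c_j(x_j,y^{-j})-c_j(\alpha,y^{-j})\big].
\end{equation}
So $(c_\Po)_i(x)=\phi(x)-M_i\phi(x)$ is the mean of a variable bounded by $4n$ that costs four queries. Averaging $O(n^2/\ep^2)$ samples proves the upper bound.

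For the lower bound, name the strategies $\pm1$. By symmetry let $i=1$ and $x=(1,\dots,1)$. Put $c_1=0$ and $c_j(y)=y_1y_j\zeta_j(y)$ for $j>1$. Here the $\zeta_j(y)$ are independent signs, whose common mean is either $\beta$ or $-\beta$, and $\beta=6\ep/(n-1)<\frac12$. By \eqref{eq:phi}, the mean of $(c_\Po)_1(x)$ is $\pm\beta(n-1)/2=\pm3\ep$.

Its variance is at most the sum of squares of the corresponding row of the matrix of the projection onto $\Po$. That sum equals the diagonal entry. All diagonal entries are equal by symmetry, and they add up to $\dim\Po\le k$. So the variance is at most $1/n\le\ep^2/20$. Hence an $\ep$-estimator finds the sign of the mean with probability more than $\frac58$, and the two laws of its coins and answers have divergence at least $\frac18$. Each query adds at most $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$ to the divergence. So at least $1/(24\beta^2)$ queries are needed.
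\end{proof}

\begin{remark}
The meaning of $\phi$ for a game that is not potential is asked for in \cite{Zhang}. Formula \eqref{eq:meaning} supplies one. Start at a uniformly random profile, and let the players switch to their strategies in $x$ at independent uniform times $r$. Then $\phi(x)$ is the expected sum of the gains of the players at their own moves. This is a sum of Shapley values in the form of \cite{Owen}. Related links between potentials, orthogonal decompositions and the Shapley value appear in \cite{Ui,ST}.
\end{remark}

\subsection{Illustrative examples}

\begin{example}
Let $n$ be even, let all strategies be $\pm1$, and split the players into unknown pairs $(i,j)$. Put $c_i=x_ix_j$ and $c_j=\theta x_ix_j$, with one sign $\theta$ for all pairs. Then $a(c)=\frac12$ and $b(c)=\frac\theta2$, so the game is pure potential for $\theta=1$ and pure harmonic for $\theta=-1$.

Run Algorithm \ref{algo:two} on this game itself with $\eta=n^{-1/3}$. For a player selected in Step 2, the recorded value has mean $\theta/2$ if the partner was selected in Step 1, and mean $0$ otherwise. About $n^{1/3}$ of the $n^{2/3}$ recorded values are of the first kind. Their sum is of the same order as the noise of all the others. The algorithm never has to identify a pair.
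\end{example}

\begin{example}
Let $c_1=0$ and $c_j=x_1x_j$ for $j>1$. By \eqref{eq:ab}, $\|c_\Po\|^2=\|c_\Ha\|^2=\frac{n-1}{2n}$. Yet the four-cycle condition of \cite{MS} fails only on a fraction $2/n$ of the $2\times2$ subgames. Thus a game can be far from the potential subspace although $o(n)$ random four-cycles are unlikely to reveal anything. The first column of the matrix $B$ of this game has length $\sqrt{n-1}$. This is why \eqref{eq:taylor} is needed for long vectors too.
\end{example}

\section{Conclusion}\label{sec:con}

For games with payoffs in $[-1,1]$ and the conventional inner product, the squared norms of the pure potential and pure harmonic components have payoff query complexity $\Theta(n^{2/3}/\ep^2)$ when $\ep\le1/300$ and $n\ge\ep^{-4}$. In this range the second round of queries saves a factor of order $n^{1/3}$, and further rounds save at most a constant factor.

Three problems remain. For $n<\ep^{-4}$ our bounds for more than one round need not match. For profile queries we have only an upper bound, and we do not know the true dependence on $n$. Finally, we have not treated inner products that weight the players unequally, such as that of \cite{CMOP} when the numbers of strategies differ.

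\end{document}
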